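\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\re}{Re}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Lg}{\mathcal{L}_g}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\LARGE \bf An Eigenvalue-Free Approach to the Number of Reference
Vehicles in $k$-Nearest Neighbor Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Pirani, Hashemi, Simpson-Porco, Fidan and Khajepour on
platoons of $n$ vehicles, each linked with unit gain to the $k$ vehicles ahead
and the $k$ behind. It states that the reference vehicles can be placed so that
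velocity tracking has $\mathcal{H}_\infty$ norm at most one if and only if there
are at least $\lceil n/(2k+1)\rceil$ of them. We give a self-contained proof that
uses no eigenvalues. Sufficiency follows from the Cauchy--Schwarz inequality, and
necessity follows by expanding one square in the response to a constant
disturbance. The same method gives their bound $2/\sqrt3$ on the gain from
acceleration disturbances to position errors in formation control, when every
follower has a reference neighbor. It also extends the velocity tracking theorem
to nonnegative, weight-balanced directed gains among the followers.
\end{abstract}

\section{Introduction}

Vehicles that cooperate through short-range communication also pass their
disturbances on to one another. The growth of this effect with the length of a
platoon has been studied through string stability \cite{Seiler} and network
coherence \cite{Bamieh}. One way to limit it is to let several vehicles hold the
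reference velocity, which raises the question of how many are needed. For
$k$-nearest neighbor platoons, the main theorem of Pirani et al.\
\cite[Theorem~4]{Platoon} gives the answer: an $\mathcal{H}_\infty$ norm of at
most one is achievable exactly when at least $\lceil n/(2k+1)\rceil$ of the $n$
vehicles are reference vehicles.

The proof in \cite{Platoon} is a short deduction from spectral results on the
grounded Laplacian $\Lg$. The first is the formula $1/\lambda_1(\Lg)$ for the
$\mathcal{H}_\infty$ norm, which rests on the symmetry and positive definiteness
of $\Lg$ \cite{Coherence}, \cite[Proposition~1]{LeaderFollower}. The second is an
upper bound on the smallest eigenvalue $\lambda_1(\Lg)$, obtained from the
Rayleigh principle \cite[Theorem~1]{Grounded}. The third is a lower bound on
$\lambda_1(\Lg)$, derived in \cite[Theorem~2]{LeaderFollower} from a
Perron--Frobenius eigenvector. Later work on directed networks \cite{Directed}
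follows a similar plan, using singular values and a theorem on positive systems.
We know of no earlier proof of the platoon theorem that bypasses the spectrum.

This paper shows that none of these spectral results is needed. Its
contributions are as follows.
\begin{itemize}
\item We prove the full theorem on \emph{velocity tracking} directly from the
definition of the norm (Theorem~\ref{thm:main}). The argument discards the links
between followers, so it remains valid when those links carry any nonnegative,
weight-balanced gains (Corollary~\ref{cor:directed}).
\item We prove the companion bound for \emph{network formation}
\cite[Theorem~6]{Platoon} by completing a square, with no modal decomposition and
no case distinction (Theorem~\ref{thm:formation}).
\end{itemize}

The placement of the reference vehicles and the count of their links are taken
from \cite{Platoon}; what we replace is the analysis that connects them to the
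norm. The ideas behind the replacement have precedents. Our sufficiency estimate
is the usual reason why output strict passivity bounds the gain
\cite[Ch.~6]{Khalil}. Summing the rows of $\Lg$ is used in \cite{Grounded}, where
it is applied to an eigenvector. Comparing the current through a cut with the
energy dissipated there is the idea of the Nash-Williams inequality for
electrical networks \cite{NashWilliams}.

Sections~\ref{sec:not} and \ref{sec:problem} fix the notation and the model, and
Section~\ref{sec:sums} records two elementary properties of $\Lg$. The theorems
are proved in Sections~\ref{sec:velocity} and \ref{sec:formation}.
Section~\ref{sec:example} works out an example, and
Section~\ref{sec:conclusion} sums up.

\section{Notations and Definitions}
\label{sec:not}

For integers $n,k\ge1$, the platoon $\mathcal{P}(n,k)$ is the undirected graph on
$\{1,\dots,n\}$ in which $i$ and $l$ are neighbors when $1\le|i-l|\le k$. We write
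$\mathcal{N}_i$ for the set of neighbors of $i$. The vehicles are split into
\emph{reference vehicles} $\R$ and \emph{followers} $\F$. We assume
$\F\ne\emptyset$, since otherwise there is no error to bound. For $i\in\F$, let
$\beta_i=|\mathcal{N}_i\cap\R|$. The \emph{grounded Laplacian} $\Lg$ is the
principal submatrix of the graph Laplacian indexed by $\F$, that is,
\begin{equation}
(\Lg\x)_i=\beta_ix_i+\sum_{l\in\mathcal{N}_i\cap\F}(x_i-x_l),\qquad i\in\F.
\label{eqn:Lg}
\end{equation}
Sums with no stated range run over $\F$. The all-ones vector indexed by $\F$ is
$\one$, the conjugate transpose of $\x$ is $\x^*$, and $j$ is the imaginary unit.
The Euclidean norm and its induced matrix norm are both written $\|\cdot\|$.

\section{Problem Statement}
\label{sec:problem}

We use the two error models of \cite{Platoon}, with control gains equal to one as
in that paper. In both, a disturbance $\w(t)$ acts on the accelerations of the
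followers.

\subsection{Velocity Tracking}
The reference vehicles travel at a common constant velocity. The deviations
$\tilde{\mathbf{u}}$ of the followers from this velocity, and the transfer
function from $\w$ to $\tilde{\mathbf{u}}$, are given by
\begin{equation}
\dot{\tilde{\mathbf{u}}}=-\Lg\tilde{\mathbf{u}}+\w,\qquad G(s)=(sI+\Lg)^{-1}.
\label{eqn:velocity}
\end{equation}

\subsection{Network Formation}
When the followers also regulate their spacing, the position errors
$\tilde{\mathbf{p}}$ and the transfer function from $\w$ to $\tilde{\mathbf{p}}$
are given by
\begin{equation}
\ddot{\tilde{\mathbf{p}}}=-\Lg\tilde{\mathbf{p}}-\Lg\dot{\tilde{\mathbf{p}}}+\w,
\qquad H(s)=\big(s^2I+(s+1)\Lg\big)^{-1}.
\label{eqn:formation}
\end{equation}
This is the transfer function bounded in the proof of
\cite[Theorem~6]{Platoon}.

\subsection{Robustness Notion}
Robustness is measured by
$\|G\|_\infty=\sup_{\omega\in\mathbb{R}}\|G(j\omega)\|$, taken to be infinite if
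$G$ has a pole with $\re s\ge0$. The same definition applies to $H$. We do not
assume stability in advance, and we allow $\R=\emptyset$.

\section{Flow and Energy Identities for $\Lg$}
\label{sec:sums}

The following standard identities are all that the two theorems require of $\Lg$.

\begin{lemma}
\label{lem:sums}
For every complex vector $\x$, the number $\x^*\Lg\x$ is real, and
\begin{equation}
\one^T\Lg\x=\sum_i\beta_ix_i,\qquad
\re(\x^*\Lg\x)\ge\sum_i\beta_i|x_i|^2 .
\label{eqn:sums}
\end{equation}
\end{lemma}
\begin{IEEEproof}
By \eqref{eqn:Lg}, a link between followers $i$ and $l$ contributes
$(x_i-x_l)+(x_l-x_i)=0$ to $\one^T\Lg\x$ and $|x_i-x_l|^2$ to $\x^*\Lg\x$. The
remaining terms are those displayed.
\end{IEEEproof}

\section{Robustness of Velocity Tracking Dynamics}
\label{sec:velocity}

\subsection{Number of Reference Vehicles}

We first recall the placement introduced in \cite[Definition~1]{Platoon}.

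\begin{definition}
Cut $\mathcal{P}(n,k)$ into $\lceil\frac{n}{2k+1}\rceil$ consecutive blocks of
$2k+1$ vehicles, the last possibly shorter. A \emph{minimally dense} (MD)
arrangement takes one middle vehicle of each block as a reference vehicle.
\end{definition}

Each vehicle is within $k$ places of the middle of its block, so an MD
arrangement has $\beta_i\ge1$ for every follower.

\begin{theorem}[{\cite[Theorem~4]{Platoon}}]
\label{thm:main}
Consider $\mathcal{P}(n,k)$ with dynamics \eqref{eqn:velocity}, and let
$0\le r<n$. Some arrangement of $r$ reference vehicles satisfies
$\|G\|_\infty\le1$ if and only if $r\ge\lceil\frac{n}{2k+1}\rceil$.
\end{theorem}

\begin{IEEEproof}
\emph{Sufficiency.} Take an MD arrangement and place any surplus reference
vehicles arbitrarily, so that all $\beta_i\ge1$. If $\re s\ge0$ and
$\w=(sI+\Lg)\x$, then \eqref{eqn:sums} gives
\begin{equation}
\|\x\|^2\le\sum_i\beta_i|x_i|^2\le\re(\x^*\w)\le\|\x\|\,\|\w\|.
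\label{eqn:suff}
\end{equation}
Thus $\|\x\|\le\|\w\|$, so $sI+\Lg$ is invertible and $\|G(s)\|\le1$.

\emph{Necessity.} Suppose $\|G\|_\infty\le1$, and let $\x=G(0)\one$. This real
vector satisfies $\Lg\x=\one$ and $\|\x\|\le\|\one\|$, so \eqref{eqn:sums} gives
\begin{equation}
\sum_i\beta_ix_i=|\F|,\qquad
\sum_i\beta_ix_i^2\le\x^T\one\le\|\x\|\,\|\one\|\le|\F|.
\label{eqn:moments}
\end{equation}
A reference vehicle has at most $2k$ neighbors, so $\sum_i\beta_i\le2kr$. Since
$|\F|=n-r$,
\begin{equation}
0\le\sum_i\beta_i(x_i-1)^2\le|\F|-2|\F|+2kr=(2k+1)r-n.
\label{eqn:square}
\end{equation}
As $r$ is an integer, $r\ge\lceil\frac{n}{2k+1}\rceil$.
\end{IEEEproof}

\begin{remark}
To interpret the necessity proof, view the links as unit resistors, ground the
reference vehicles, and feed a unit current into each follower. A total current
$|\F|$ must leave through the links to the reference vehicles. A gain of at most
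one allows these links to dissipate a power of at most $|\F|$. Hence there must
be at least $|\F|$ such links.
\end{remark}

\begin{remark}
\label{rem:bounds}
The threshold one plays no special role. The argument for \eqref{eqn:suff} gives
$(\min_i\beta_i)\|\x\|\le\|\w\|$ for any arrangement. If $\|G\|_\infty$ is finite
and $\x=G(0)\one$, the Cauchy--Schwarz inequality gives
\[
|\F|^2=\Big(\sum_i\beta_ix_i\Big)^2
\le\Big(\sum_i\beta_i\Big)\Big(\sum_i\beta_ix_i^2\Big)
\le\Big(\sum_i\beta_i\Big)\|G\|_\infty|\F|.
\]
With the convention $1/0=\infty$, this recovers the general bounds of
\cite[Eq.~(18)]{Platoon}:
\begin{equation}
\frac{|\F|}{\sum_i\beta_i}\le\|G\|_\infty\le\frac1{\min_i\beta_i}.
\label{eqn:bounds}
\end{equation}
\end{remark}

\subsection{Directed Links Among Followers}

The spectral proof uses the symmetry of $\Lg$, both in the formula for the norm
and in the Rayleigh principle. The proof above uses only \eqref{eqn:sums}, which
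can hold without symmetry. It therefore covers a special case of the directed,
non-homogeneous setting proposed for further study in \cite{Platoon}.

\begin{corollary}
\label{cor:directed}
For each arrangement in $\mathcal{P}(n,k)$, choose gains $a_{il}\ge0$,
$i,l\in\F$, that are weight-balanced, meaning $\sum_la_{il}=\sum_la_{li}$ for all
$i\in\F$. Replace \eqref{eqn:Lg} by
\[
(\Lg\x)_i=\beta_ix_i+\sum_la_{il}(x_i-x_l).
\]
Then Theorem~\ref{thm:main} and the bounds \eqref{eqn:bounds} still hold.
\end{corollary}
\begin{IEEEproof}
It suffices to verify \eqref{eqn:sums}. Balance gives
$\sum_{i,l}a_{il}(y_i-y_l)=0$ for every vector $\mathbf{y}$. Taking $y_i=x_i$
proves the first relation. The second follows by taking $y_i=|x_i|^2$ and using
$2\re\big(\bar x_i(x_i-x_l)\big)=|x_i-x_l|^2+|x_i|^2-|x_l|^2$.
\end{IEEEproof}

For unweighted digraphs that need not be balanced, \cite[Theorem~3]{Directed}
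gives the lower bound $(|\F|/\sum_i\beta_i^2)^{1/2}$ on $\|G\|_\infty$. In the
balanced case, the lower bound in \eqref{eqn:bounds} is at least as large, by the
Cauchy--Schwarz inequality.

\section{Robustness of Network Formation Dynamics}
\label{sec:formation}

In \cite{Platoon}, the norm of \eqref{eqn:formation} is bounded by diagonalizing
$\Lg$, computing the peak of each mode in two regimes, and maximizing over the
modes. The Cauchy--Schwarz step in \eqref{eqn:suff} makes these computations
unnecessary.

\begin{theorem}[{cf.\ \cite[Theorem~6]{Platoon}}]
\label{thm:formation}
Consider $\mathcal{P}(n,k)$ with dynamics \eqref{eqn:formation} and the
undirected matrix $\Lg$ of \eqref{eqn:Lg}. If $\beta_i\ge1$ for every follower,
as in an MD arrangement, then $\|H\|_\infty\le\frac2{\sqrt3}$.
\end{theorem}
\begin{IEEEproof}
Let $M(s)=s^2I+(s+1)\Lg$ and let $\x$ be any complex unit vector. By
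Lemma~\ref{lem:sums}, $q=\x^*\Lg\x$ is real and $q\ge1$. We have
\[
\|M(s)\x\|\ge|\x^*M(s)\x|=|s^2+qs+q|.
\]
A quadratic with positive coefficients has no root with $\re s\ge0$, so $M(s)$ is
invertible there. For $s=j\omega$, the inequality $q^2\ge q$ gives
\[
\|M(j\omega)\x\|^2\ge(q-\omega^2)^2+q\omega^2
=\Big(\omega^2-\frac q2\Big)^2+\frac34q^2\ge\frac34 .
\]
Hence $\|H(j\omega)\|\le\frac2{\sqrt3}$ for all $\omega$.
\end{IEEEproof}

\section{Example}
\label{sec:example}

The platoon $\mathcal{P}(36,4)$ simulated in \cite{Platoon} can be treated by
hand. Its MD arrangement is $\R=\{5,14,23,32\}$. Every $\beta_i$ equals one, so
$\Lg\one=\one$. Therefore $G(0)\one=\one$ and
$H(j\omega)\one=(1-\omega^2+j\omega)^{-1}\one$, and the last factor has modulus
$2/\sqrt3$ at $\omega^2=1/2$. Both upper bounds are thus attained:
$\|G\|_\infty=1$ and $\|H\|_\infty=2/\sqrt3$. With only three reference vehicles,
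there are $33$ followers and $\sum_i\beta_i\le24$, so \eqref{eqn:bounds} gives
$\|G\|_\infty\ge11/8$ for every placement.

\section{Summary and Conclusions}
\label{sec:conclusion}

The threshold $\lceil n/(2k+1)\rceil$ of \cite{Platoon} has been derived from the
two relations in \eqref{eqn:sums}, the Cauchy--Schwarz inequality and one square
(Theorem~\ref{thm:main}). The proof needs no formula for the
$\mathcal{H}_\infty$ norm, no eigenvalue bound and no connectivity argument. The
same tools handle weight-balanced directed gains among followers in velocity
tracking (Corollary~\ref{cor:directed}) and the undirected formation bound
(Theorem~\ref{thm:formation}). For unbalanced gains the relations
\eqref{eqn:sums} can fail, and we do not determine the number of reference
vehicles needed in that case.

\end{document}
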